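# The little bootstrap and the minimax predictive loss in model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularization procedure computes the least-squares fit in each member of a nested family of sets, and one of these fits must then be chosen. Its prediction error minus that of the best fit is the predictive loss. Breiman (1996) proposed choosing by the little bootstrap and found the expectation of this estimate for a fixed model.

We prove a version of his theorem that holds on the observed data, for all models at once. Up to a common shift and a controlled remainder, the estimate lies between the actual model error and the model error obtained by magnifying the same noise vector slightly. No stability, convexity or bound on the number of models is assumed, and one perturbation of the data is enough.

It follows that, with $N$ Gaussian observations of variance $\sigma^2$, the expected predictive loss is at most a constant times $\sigma^2N^{5/6}(\log N)^{1/3}$ for every procedure whose sets cover the true mean. We construct a procedure on which no selection rule does better. This is therefore the minimax order, including the logarithm, and the little bootstrap attains it.

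*Key words and phrases.* Little bootstrap, predictive loss, instability, subset selection, oracle inequality, minimax rate.

## 1. Introduction.

1.1. *The selection problem.* We observe $y=\mu^*+\sigma Z$, where $Z$ is standard normal in $\mathbb R^N$ and $\sigma$ is known. Rescaling, we take $\sigma=1$. Given nested sets $\mathscr U_s\subset\mathbb R^N$, let $\hat\mu(y,s)$ be the least-squares fit in $\mathscr U_s$, and let
$$\mathrm{ME}(s)=\|\hat\mu(y,s)-\mu^*\|^2$$
be its model error. A rule that selects $\hat s$ suffers the predictive loss
$$\mathrm{PL}=\mathrm{ME}(\hat s)-\inf_s\mathrm{ME}(s).$$
The benchmark, which Breiman (1996) calls the crystal ball, chooses the best $s$ separately for each data set. It is more demanding than the model with the smallest expected error.

Breiman asked how large PL is when the fits are unstable. His Theorem 3.1 shows that the little bootstrap, which refits after adding noise of size $t$, has the right expectation for a nearby problem. He also gave heuristic rates for PL for four coordinatewise procedures in an orthogonal design. We treat general procedures, for which an identity in expectation is not enough.

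1.2. *An example.* Let $\mu^*=0$, and fit over the union of the two spheres about the origin with radii $\sqrt N/2$ and $3\sqrt N/2$. The outer sphere is used when $\|y\|>\sqrt N$. The model error is thus $N/4$ or $9N/4$, with nearly equal probabilities. Someone who knew its expectation exactly would still miss its value by about $N$ on every data set.

The little bootstrap can do better. Adding noise of size $t$ raises $\|y\|$ by about $t^2\sqrt N/2$, so for small $t$ the refit usually stays on the same sphere. Roughly, the changes of sphere cost $t^2N^{3/2}$ on average, and the added randomness costs $\sqrt N/t$. The two balance at $t=N^{-1/3}$, with an error of $N^{5/6}$. This count is only a guide, but it gives the correct exponent for the general problem.

1.3. *Results.* Theorem 4.1 bounds the little bootstrap estimate from above and below by realized model errors, simultaneously in $s$. It gives an oracle inequality against the crystal ball with leading constant as close to one as desired. Theorems 5.2 and 5.4 then show that
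$$\sup_{\{\mathscr U_s\}}\ \inf_{\hat s}\ \sup_{\mu^*\in\bigcup_s\mathscr U_s}E(\mathrm{PL})\ \asymp\ \psi_N:=N^{5/6}(\log N)^{1/3}.\tag{1.1}$$
The upper bound is attained by the little bootstrap with $t=N^{-1/3}(\log N)^{1/6}$, whatever the procedure. By comparison, an independent replicate of the data always gives $E(\mathrm{PL})=O(\sqrt{N\log N})$.

1.4. *Earlier work.* The closest successor of Breiman's theorem is the coupled bootstrap [Oliveira, Lei and Tibshirani (2024), building on Tian (2020)]. For any estimator, it is unbiased for the expected error at an inflated noise level. Antithetic perturbations reduce its Monte Carlo variance [Liu, Panigrahi and Soloff (2026); Chattopadhyay, Liu and Panigrahi (2026)]. For coordinatewise threshold rules with a linear utility, Chen, Lei, Sudijono, Sun and Xie (2025) obtain nearly unbiased estimates and nearly minimax regret. The quantity estimated in these papers is an average over data sets.

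Results on the realized error have relied on regularity of the fit. Bellec and Zhang (2021) compare the estimate of Stein (1981) with the realized error of weakly differentiable estimators, and prove oracle inequalities for finitely many Lipschitz ones. Wainwright (2025) bounds the realized error from above using a single refit. He allows much more general noise than we do, but assumes the fit is firmly nonexpansive. These conditions exclude best subset selection. Baraud, Giraud and Huet (2014) select among arbitrary estimators, with a bound that involves a multiplicative constant and the complexity of approximating linear spaces. We know of no earlier upper or lower bound of the form (1.1).

## 2. Organization of the article.

Section 3 defines the procedures and the two estimates of prediction error that we study.

Section 4 states the theorem on the little bootstrap and derives the oracle inequality.

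Section 5 gives the rates for the predictive loss and the matching lower bound.

Section 6 discusses the scope of the results.

The Appendix contains the proofs, with the sources of the techniques used.

## 3. Definitions.

3.1. *Procedures and errors.* Throughout, $N\ge2$, and $C$ is an absolute constant whose value may change.

DEFINITION 3.1. A regularization procedure is a family of nonempty closed sets $\mathscr U_s\subset\mathbb R^N$, indexed by a Borel set of real numbers, with $\mathscr U_s\subset\mathscr U_{s'}$ for $s\le s'$. The fit $\hat\mu(y,s)$ is a point of $\mathscr U_s$ nearest to $y$.

We assume that $\hat\mu$ is jointly Borel, so that the suprema over $s$ below are Lebesgue measurable. Examples are best subset selection for any design, ridge and the lasso in constrained form, rank-constrained regression, and the best tree with a given number of leaves.

Write $\mathrm{RSS}(s)=\|y-\hat\mu(y,s)\|^2$. The prediction error is $\mathrm{PE}(s)=N+\mathrm{ME}(s)$. For $\alpha>0$, put
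$$\mathrm{ME}_\alpha(s)=\|\hat\mu(\mu^*+\alpha Z,s)-\mu^*\|^2,\qquad R(\alpha)=E\inf_s\mathrm{ME}_\alpha(s).$$
Here $Z$ is the noise actually present in $y$, so $\mathrm{ME}_1=\mathrm{ME}$. Both quantities are nondecreasing in $\alpha$; see (A.1).

3.2. *PE estimates.*

3.2.1. *Test set.* If $y'$ is an independent copy of $y$, the estimate is $\|y'-\hat\mu(y,s)\|^2$.

3.2.2. *Little bootstrap.* Let $W_1,\dots,W_J$ be standard normal vectors independent of $y$. They may depend on each other. The estimate of Breiman (1992, 1996) is
$$\widehat{\mathrm{PE}}(s)=\mathrm{RSS}(s)+2B_t(s),\qquad B_t(s)=\frac1{Jt}\sum_{j=1}^J\langle W_j,\hat\mu(y+tW_j,s)\rangle.\tag{3.1}$$
We allow any $J\ge1$, and also $J=\infty$, meaning the expectation over $W$ given $y$. The refit uses the same set $\mathscr U_s$, so the family need not be closed under rescaling as it is in Breiman's theorem.

For either estimate, $\hat s$ denotes a measurable minimizer. Minimizing to within 1 would change only the constants.

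## 4. The little bootstrap on the observed data.

Let $\overline W$ be the average of the $W_j$, and put
$$V=\|Z\|^2+2\langle\overline W,\mu^*\rangle/t.$$
This variable is the same for all $s$ and has no effect on selection. For antithetic pairs, or for $J=\infty$, it equals $\|Z\|^2=N+O_P(\sqrt N)$.

THEOREM 4.1. *Take any regularization procedure, any $\mu^*$ and any $t,\kappa\in(0,1]$. There is a random variable $\Xi\ge0$ such that, simultaneously for all $s$,*
$$(1-\kappa)\,\mathrm{ME}(s)-\Xi\ \le\ \widehat{\mathrm{PE}}(s)-V\ \le\ (1+\kappa)\,\mathrm{ME}_{1+2t^2}(s)+\Xi,\tag{4.1}$$
*and*
$$E\,\Xi\le\frac C\kappa\left(\frac1{t^2}\log\frac{N}{\kappa t}+Nt^4\right).\tag{4.2}$$
*If $2B_t$ in (3.1) is multiplied by $\sqrt{1+t^2}$, along with the second term of $V$, the same holds without the term $Nt^4$.*

The proof is in Section A2.

Instability appears only through the gap between $\mathrm{ME}_{1+2t^2}(s)$ and $\mathrm{ME}(s)$, and only on the right of (4.1). It may make a good model look bad. Beyond the stated tolerance, it cannot make a bad model look good, however many models are searched.

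Apply the left inequality at $\hat s$ and the right inequality at every competitor. Since $(1+\kappa)/(1-\kappa)\le1+4\kappa$ for $\kappa\le1/2$, we obtain the following.

COROLLARY 4.2. *For $0<\kappa\le1/2$, the little bootstrap selection satisfies*
$$E\,\mathrm{ME}(\hat s)\le(1+4\kappa)R(1+2t^2)+4E\,\Xi.\tag{4.3}$$

With the factor $\sqrt{1+t^2}$ and fixed $t,\kappa$, the remainder is $O(\log N)$. Thus (4.3) is informative in sparse problems too, where the best model error is far smaller than $N$. For best subset selection it requires no condition on the design or on the number of variables.

## 5. Predictive loss.

In subsections 5.1 and 5.2 we assume $\mu^*\in\bigcup_s\mathscr U_s$. The results there are proved in Section A3.

5.1. *Using a test set.* Nesting alone limits what can be lost by searching through the fits.

PROPOSITION 5.1. *Selection by a test set gives $E(\mathrm{PL})\le C\sqrt{N\log N}$.*

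5.2. *Using the little bootstrap.*

THEOREM 5.2. *Let $t=N^{-1/3}(\log N)^{1/6}$. For every regularization procedure and every $J$, the minimizer of (3.1) satisfies*
$$E(\mathrm{PL})\le C\psi_N,\qquad E\big|\widehat{\mathrm{PE}}(\hat s)-V-\mathrm{ME}(\hat s)\big|\le C\psi_N.$$

When $\overline W=0$, the second bound says that the reported prediction error of the selected model is also accurate to order $\psi_N$. In a linear regression of rank $M$, we may first project onto the column space, which replaces $N$ by $M$.

The rate $\psi_N$ arises at noise levels where $R$ rises steeply. Since $R$ is monotone, such levels are rare. Let $\mathrm{PL}_\sigma$ be the predictive loss when the data are $\mu^*+\sigma Z$ and the rule is applied in units of $\sigma$.

PROPOSITION 5.3. *Suppose $\max\{R(4),\log N\}\le\bar R\le64N$; the choice $\bar R=64N$ is always allowed. Use the little bootstrap with the factor $\sqrt{1+t^2}$ and $t^2=\frac12(\log N/\bar R)^{1/3}$. Then*
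$$\int_1^2E(\mathrm{PL}_\sigma)\,\frac{d\sigma}\sigma\le C\bar R^{2/3}(\log N)^{1/3}.$$

5.3. *Using any rule.* At a given noise level, Theorem 5.2 cannot be improved.

THEOREM 5.4. *There is an absolute $c_0>0$ with the following property. For all large $N$, there is a finite regularization procedure, with largest set $\mathbb R^N$, such that every selection rule based on $y$, randomized or not, has*
$$\sup_{\|\mu^*\|^2\le N}E(\mathrm{PL})\ge c_0\psi_N.$$

The proof is in Section A4. Together with Theorem 5.2, this establishes (1.1).

## 6. Concluding remarks.

For least-squares regularization, instability can cost order $N^{5/6}(\log N)^{1/3}$ and no more. In particular, the loss per observation tends to zero uniformly over procedures. The best worst-case order is reached by computing the sequence of fits twice, once on the data and once on a perturbed copy.

The procedure in Theorem 5.4 is built for the purpose. Particular procedures can have much smaller losses, as Breiman's orthogonal calculations indicate. We have not proved a lower bound matching Proposition 5.3.

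Our proofs use Gaussian noise of known variance and exact minimization over sets fixed in advance. They do not cover greedy fits such as stepwise regression, or the garotte, whose constraint depends on the data.

## APPENDIX

For $c>0$ and $x\in\mathbb R^N$, define
$$G_s(c,x)=\max_{u\in\mathscr U_s-\mu^*}\{2\langle u,x\rangle-c\|u\|^2\},\qquad u_s(c,x)=\hat\mu(\mu^*+x/c,s)-\mu^*.$$
Completing the square shows that $u_s(c,x)$ attains the maximum. Also,
$$\mathrm{ME}_\alpha(s)=\|u_s(1/\alpha,Z)\|^2,\qquad \mathrm{RSS}(s)=\|Z\|^2-G_s(1,Z).$$
For $c<c'$, inserting each maximizer into the other problem gives
$$(c'-c)\|u_s(c',x)\|^2\le G_s(c,x)-G_s(c',x)\le(c'-c)\|u_s(c,x)\|^2.\tag{A.1}$$
A related variational description of the least-squares error is used by Chatterjee (2014). Other notation below is local to each section.

### A1. Two lemmas.

The first lemma says that, against fresh noise, the entire sequence of fits behaves like a set of polynomially many points. It is analogous to the polynomial bounds on the number of Pareto optima of randomly perturbed discrete problems [Beier and Vöcking (2004); Moitra and O'Donnell (2012)]. Bounding a Gaussian supremum through an exponential integral, as we do, is the Wills functional method [Vitale (1996)].

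LEMMA A.1. *Let $X,W$ be independent standard normal vectors, $1/3\le c\le1$ and $0<\kappa\le1/3$. Then*
$$E\sup_s\Big(2|\langle u_s(c,X),W\rangle|-\kappa\|u_s(c,X)\|^2\Big)_+\le\frac C\kappa\log\frac N\kappa.$$

PROOF. The point $p_s(x)=cu_s(c,x)$ is nearest to $x$ in $\mathscr K_s=c(\mathscr U_s-\mu^*)$. Put $\lambda=\kappa/c\in[\kappa,1]$ and
$$f(x,w)=\sup_s\Big(\langle\lambda p_s(x),w\rangle-\tfrac12\|\lambda p_s(x)\|^2\Big)_+.$$
By the symmetry of $W$, it suffices to prove $Ef(X,W)\le C\log(N/\kappa)$.

Let $r=2\sqrt N$ and $\Omega=\{\|x\|\le r,\ \|w\|\le r,\ f>0\}$. We have $f\le\|w\|^2/2$. Since a $\chi^2_N$ variable has variance $2N$,
$$P(\|X\|>r)\le C/N,\qquad E\big[\|W\|^2;\ \|W\|>r\big]\le C.$$
Hence $E[f;\Omega^c]\le C$.

Set $\epsilon=\lambda^2/r^2$ and $q=\lceil9/\epsilon^2\rceil$. Fix $x'\in\mathbb R^N$ and $l\in\{1,\dots,q\}$. The sets $\mathscr K_s\cap\{v:\|x'-v\|^2\le l\epsilon\}$ are compact and nested, so those that are nonempty have a common point $v_l(x')$. If all are empty, put $v_l(x')=0$. Whenever $\operatorname{dist}^2(x',\mathscr K_s)\le q\epsilon$, one of these $q$ points satisfies
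$$v\in\mathscr K_s,\qquad\|x'-v\|^2\le\operatorname{dist}^2(x',\mathscr K_s)+\epsilon.\tag{A.2}$$

Now take $(x,w)\in\Omega$ and put
$$x'=(1-\epsilon)x+\epsilon w/\lambda.$$
By convexity, $\|x'\|\le r/\lambda$ and $\|x'\|^2\le\|x\|^2+1$. If $p=p_s(x)$ gives a positive term in $f$, then $\|p\|\le2r/\lambda$. So $\|x'-p\|^2\le9/\epsilon\le q\epsilon$, and we may choose $v$ as in (A.2). Consider the identity
$$\|x'-v\|^2-\|x'-p\|^2=(1-\epsilon)\big(\|x-v\|^2-\|x-p\|^2\big)+\frac\epsilon{\lambda^2}\big(\|w-\lambda v\|^2-\|w-\lambda p\|^2\big).$$
The left side is at most $\epsilon$, and the first term on the right is nonnegative. Therefore $\|w-\lambda v\|^2\le\|w-\lambda p\|^2+1$.

Let $\varphi$ be the standard normal density on $\mathbb R^N$. Since $\varphi(w)e^{\langle\lambda p,w\rangle-\|\lambda p\|^2/2}=\varphi(w-\lambda p)$, we have shown that on $\Omega$
$$\varphi(x)\varphi(w)e^{f(x,w)}\le e\,\varphi(x')\sum_{l=1}^q\varphi\big(w-\lambda v_l(x')\big).$$
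Change variables from $(x,w)$ to $(x',w)$. For each fixed $x'$, the right side integrates over $w$ to $eq\varphi(x')$, so no measurability of $v_l$ is needed. As $N\epsilon\le1/4$,
$$E[e^f;\Omega]\le eq(1-\epsilon)^{-N}\le4q.$$
Jensen's inequality gives $E[f;\Omega]\le\log(1+4q)\le C\log(N/\kappa)$. ∎

The second lemma uses the rotation argument of Maurey and Pisier [Pisier (1986)]. We let $c$ increase during the rotation, which supplies the quadratic term needed for Lemma A.1.

LEMMA A.2. *Let $X,W$ be independent standard normal vectors and $X'=X\cos\theta+W\sin\theta$, where $0<\theta\le\pi/4$. If $1/3\le c<c+\gamma\le1$ and $\gamma\le\theta/3$, then*
$$E\sup_s\big(G_s(c+\gamma,X')-G_s(c,X)\big)_+\le\frac{C\theta^2}\gamma\log\frac{N\theta}\gamma.$$
*The same holds with $X$ and $X'$ interchanged.*

PROOF. For $0\le\tau\le\theta$, put
$$X_\tau=X\cos\tau+W\sin\tau,\qquad W_\tau=W\cos\tau-X\sin\tau,\qquad c_\tau=c+\gamma\tau/\theta.$$
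The function $G_s$ is finite and convex, so $h(\tau)=G_s(c_\tau,X_\tau)$ is Lipschitz. Let $u=u_s(c_\tau,X_\tau)$. The smooth function $\tau'\mapsto2\langle u,X_{\tau'}\rangle-c_{\tau'}\|u\|^2$ lies below $h$ and touches it at $\tau$. Thus, for almost every $\tau$,
$$h'(\tau)=2\langle u,W_\tau\rangle-(\gamma/\theta)\|u\|^2.$$
Bound this by the supremum over $s$ of its positive part, and integrate over $\tau$. For each $\tau$, the vectors $X_\tau,W_\tau$ are independent and standard normal, so Lemma A.1 applies with $\kappa=\gamma/\theta$. The last assertion holds because $(X,X')$ is exchangeable. ∎

### A2. Proof of Theorem 4.1.

It suffices to treat one perturbation $W$. Indeed, the model errors in (4.1) depend only on $Z$, so the inequalities can be averaged over perturbations, with $\Xi$ replaced by its average. Put
$$a=\sqrt{1+t^2},\quad b=1/a=\cos\theta,\quad\delta=1-b,\quad\gamma=\kappa\delta/4,\quad\Lambda=\log\frac N{\kappa t}.$$
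Then $\theta\asymp t$, $\delta=t^2/(a^2+a)\asymp t^2$ and $\gamma\le\theta/3$. Moreover,
$$b-\delta-\gamma\ge1-\tfrac94\delta\ge\frac1{1+2t^2}\ge\frac13.\tag{A.3}$$
The middle inequality is equivalent to $10a^2-8a-9\le0$, which holds for $1\le a\le\sqrt2$.

As in the coupled bootstrap, form the independent standard normal vectors
$$Z'=(Z+tW)/a,\qquad W'=(W-tZ)/a.$$
Suppress $s$ and write
$$u=u_s(1,Z),\quad u'=u_s(b,Z'),\quad m=\mathrm{ME}(s),\quad\bar m=\mathrm{ME}_{1+2t^2}(s).$$
The refit is $\mu^*+u'$. Using $aW=tZ'+W'$ and $2\langle Z',u'\rangle=G(b,Z')+b\|u'\|^2$, we get
$$\mathrm{RSS}+2aB_t=\|Z\|^2+\frac{2a}t\langle W,\mu^*\rangle+Q,\tag{A.4}$$
where
$$Q=D+b\|u'\|^2+\frac2t\langle W',u'\rangle,\qquad D=G(b,Z')-G(1,Z).$$

Four applications of Lemma A.2 give a variable $\Xi_1\ge0$, with $E\,\Xi_1\le C\Lambda/\kappa$, such that for all $s$
$$G(b,Z')\ge G(b+\gamma,Z)-\Xi_1,$$
$$G(c,Z')\le G(c-\gamma,Z)+\Xi_1\qquad\text{for }c\in\{b-\delta,\ b,\ 1\}.$$
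By (A.1) and (A.3), if $b-\delta-\gamma\le c<c'\le1$, then $G(c,Z)-G(c',Z)$ lies between $(c'-c)m$ and $(c'-c)\bar m$. Consequently,
$$(\delta-\gamma)m-\Xi_1\le D\le(\delta+\gamma)\bar m+\Xi_1.$$
Applying (A.1) at $Z'$ as well gives
$$\delta\|u'\|^2\ge G(b,Z')-G(1,Z')\ge(\delta-2\gamma)m-2\Xi_1,$$
$$\delta\|u'\|^2\le G(b-\delta,Z')-G(b,Z')\le(\delta+2\gamma)\bar m+2\Xi_1.$$
So both $D/\delta$ and $\|u'\|^2$ lie in the interval
$$\big[(1-\kappa/2)m-2\Xi_1/\delta,\ \ (1+\kappa/2)\bar m+2\Xi_1/\delta\big].$$

Lemma A.1, applied to $(Z',W')$ with parameter $\kappa t/4$, gives a variable $\Xi_2\ge0$ such that for all $s$
$$\frac2t|\langle W',u'\rangle|\le\frac\kappa4\|u'\|^2+\Xi_2,\qquad E\,\Xi_2\le\frac{C\Lambda}{\kappa t^2}.$$
Put $\Xi_3=3\Xi_1/\delta+\Xi_2$, so that $E\,\Xi_3\le C\Lambda/(\kappa t^2)$. Since $\delta+b=1$ and $b>\kappa/4$,
$$(1-\tfrac34\kappa)m-\Xi_3\le Q\le(1+\tfrac78\kappa)\bar m+\Xi_3.\tag{A.5}$$
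With (A.4), this proves the last statement of the theorem.

For the estimate (3.1), write $\widehat{\mathrm{PE}}=b(\mathrm{RSS}+2aB_t)+\delta\,\mathrm{RSS}$. Then
$$\widehat{\mathrm{PE}}-V=bQ+\delta m-2\delta\langle Z,u\rangle,\qquad 2\delta|\langle Z,u\rangle|\le\frac\kappa8m+\frac8\kappa\delta^2\|Z\|^2.$$
Combine this with (A.5) and $m\le\bar m$. We obtain (4.1) and (4.2) with $\Xi=\Xi_3+8\delta^2\|Z\|^2/\kappa$. ∎

### A3. Upper bounds on the predictive loss.

Let $g(x)=\inf_s\|u_s(1,x)\|^2$. If $\mu^*\in\mathscr U_s$, then $\|u_s(1,x)-x\|\le\|x\|$. Hence $g(x)\le4\|x\|^2$, and
$$R(\alpha)=Eg(\alpha Z)\le4\alpha^2N.$$

PROOF OF PROPOSITION 5.1. If $y'=\mu^*+W$, the test set estimate is $\|W\|^2+\mathrm{ME}(s)-2\langle W,u_s(1,Z)\rangle$. Lemma A.1 and the argument for Corollary 4.2 give
$$E(\mathrm{PL})\le4\kappa R(1)+C\kappa^{-1}\log(N/\kappa).$$
Take $\kappa=\frac13\sqrt{(\log N)/N}$. ∎

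PROOF OF THEOREM 5.2. Differentiating the density of $\alpha Z$ and using Cauchy–Schwarz, we have for $1\le\alpha\le3$
$$R'(\alpha)=\alpha^{-1}E\big[g(\alpha Z)(\|Z\|^2-N)\big]\le CN^{3/2}.$$
Thus (4.3) gives
$$E(\mathrm{PL})\le C\left(t^2N^{3/2}+\kappa N+\frac1{\kappa t^2}\log\frac N{\kappa t}+\frac{Nt^4}\kappa\right).$$
With the stated $t$ and $\kappa=\frac12N^{-1/6}(\log N)^{1/3}\le\frac12$, every term is $O(\psi_N)$.

Next, (4.1) and the minimizing property of $\hat s$ give
$$-\kappa\,\mathrm{ME}(\hat s)-\Xi\le\widehat{\mathrm{PE}}(\hat s)-V-\mathrm{ME}(\hat s)\le(1+\kappa)g\big((1+2t^2)Z\big)-g(Z)+\Xi.$$
The left side is nonpositive and the right side is nonnegative. By the bounds just proved, both have expectation $O(\psi_N)$. ∎

PROOF OF PROPOSITION 5.3. Take $\kappa=t^2$ and $\alpha=1+2\kappa\le2$. After rescaling, (4.3) gives, for $1\le\sigma\le2$,
$$E(\mathrm{PL}_\sigma)\le R(\alpha\sigma)-R(\sigma)+4\kappa\bar R+C\kappa^{-2}\log N.$$
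Also,
$$\int_1^2\big(R(\alpha\sigma)-R(\sigma)\big)\frac{d\sigma}\sigma\le\int_2^{2\alpha}R(\sigma)\frac{d\sigma}\sigma\le2\kappa\bar R.$$
Substituting the value of $\kappa$ finishes the proof. ∎

### A4. Proof of Theorem 5.4.

We use random spherical codes near their decoding threshold [Shannon (1959)]. The mean consists of one codeword in each of many blocks. With probability bounded away from zero, some block has a true codeword that fits slightly worse than many false ones. We arrange the sets so that the crystal ball profits from this codeword, while codewords that fit well enough to be recognized lead to worse fits.

All asymptotics are as $N\to\infty$ and are uniform in the indices. Put
$$n=\lfloor N/6\rfloor,\quad\ell=\log n,\quad d=\lceil(n\ell)^{2/3}\rceil,\quad r=\sqrt d,\quad L=\lfloor n/d\rfloor,\quad H=\lceil n^{1/4}\rceil,$$
$$\Delta=r\sqrt n,\qquad w=r/\sqrt n,\qquad\epsilon=\frac\ell{30d},\qquad\eta=\sqrt n\,\epsilon,\qquad\zeta=\Delta\epsilon=r\eta.$$
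Since $r^3\sim n\ell$,
$$\Delta\asymp\psi_N,\qquad n\eta\sim\frac\Delta{30},\qquad L\sim\frac r\ell,\qquad Lr\epsilon\to\frac1{30},\qquad\zeta=\frac{\sqrt n\,\ell}{30r}.\tag{A.6}$$

Let $p_d(\phi)$ be the probability that a uniform unit vector in $\mathbb R^d$ is within angle $\phi$ of a given direction. It is proportional to $\int_0^\phi\sin^{d-2}\tau\,d\tau$. For $0<\phi<\pi/2$,
$$(d-2)\cot\phi\le(\log p_d)'(\phi)\le(d-1)/\sin\phi.\tag{A.7}$$
The first inequality follows by bounding $\log\sin$ by its tangent at $\phi$, and the second by inserting a factor $\cos\tau$ in the integral. In particular, the derivative lies between $d/2$ and $2d$ near $\pi/4$.

*The prior.* Split the coordinates of $y$ into a scalar $y_0$, blocks $y_1,\dots,y_L\in\mathbb R^d$, an auxiliary part $x\in\mathbb R^n$, and a remainder. Write $T=\|x\|$.

For $j\le L$ and $i\le H$, let $\mathscr C_{ji}$ consist of
$$\big\lceil\ell^2/\big(Hp_d(\pi/4-\epsilon)\big)\big\rceil$$
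uniform unit vectors in $\mathbb R^d$, called codewords. This number tends to infinity. Let $\mathscr D$ consist of $\lceil1/p_n(\arccos w)\rceil$ uniform unit vectors in $\mathbb R^n$. All these vectors are independent, and all are known to the statistician.

Independently for each $j$, choose a true codeword $v_j^*$ uniformly from $\bigcup_i\mathscr C_{ji}$, and call the others false. Let $\mu^*$ equal $rv_j^*$ on block $j$ and zero outside the blocks. Then $\|\mu^*\|^2=Ld\le n$.

*The procedure.* Put $h=\eta/(8LH)$ and $K=\lfloor1/h\rfloor$. For $k=1,\dots,K$, let
$$T_k=\sqrt n+1-kh,\qquad\beta_k=n(2-kh).$$
Let $(j(k),i(k))$ run cyclically through the $LH$ pairs in lexicographic order. One cycle lowers $T_k$ by $\eta/8$.

Put $\rho=\sqrt{n/2-\Delta}$, and let $\xi_k$ be the smaller root of
$$2\xi T_k-\xi^2=\Delta+2\rho wT_k.\tag{A.8}$$
The right side is $O(\Delta)=o(n)$. So the root exists, $0<\xi_k=O(r)$, and
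$$2(\xi_k-\rho w)=(\Delta+\xi_k^2)/T_k\sim r.$$

Layer $k$ consists of points of three types. All have scalar coordinate $\sqrt{\beta_k}$. Their parts in block $j=j(k)$ and in the auxiliary coordinates are given in the table, where $i=i(k)$. All other coordinates are zero.

| Type | Block $j$ | Auxiliary part |
|---|---|---|
| I | $\sqrt n\,e$, with $e$ a unit vector at angle $\pi/12$ from some $v\in\mathscr C_{ji}$ | any point of $\rho\mathscr D$ |
| II | $\sqrt{3n/2}\,v$, with $v\in\mathscr C_{ji}$ | any vector of length $\xi_k$ |
| III | $\sqrt{3n/2}\,v$, with $v\in\mathscr C_{ji}$ | any vector of length $2T_k-\xi_k$ |

The layers are compact and disjoint. Let $\mathscr U_s$ be the union of the first $s$ layers for $s\le K$, and let $\mathscr U_{K+1}=\mathbb R^N$.

*An event of positive probability.* Over the codes, the prior and the noise, the following hold together with probability $1-o(1)$.

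(a) $|y_0|\le\ell$ and $\|Z\|^2\ge5n$. For every $j$, $\|y_j\|=\sqrt2\,r+O(\sqrt\ell)$ and $\angle(v_j^*,y_j)=\pi/4+O(\sqrt\ell/r)$.

(b) In no block $j$ is a false codeword within angle $\pi/4-2\ell/d$ of $y_j$ or of $v_j^*$.

(c) Every $\mathscr C_{ji}$ has a codeword within angle $\pi/4+\ell/d$ of $y_j$. Every block $j$ has at least $\ell$ codewords within angle $\pi/4-\epsilon$ of $y_j$.

(d) The smallest angle between $x$ and $\mathscr D$ is within $\sqrt\ell/\Delta$ of $\arccos w$.

Statement (a) follows from Gaussian concentration and a union bound. For the others, note that the false codewords remain independent and uniform given $y$, the true codewords and their positions.

By (A.7), the expected number of violations of (b) is $O(L\ell^2n^{-1/2})=o(1)$. The numbers of false codewords meeting the two conditions in (c) are binomial, with means at least $\ell^2\sqrt n/(2H)$ and $\ell^2/2$. Chernoff's inequality and a union bound give (c).

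For (d), (A.7) gives $(\log p_n)'\ge\Delta/2$ on the stated interval. The expected numbers of points of $\mathscr D$ in the caps at its two ends are therefore at most $2e^{-\sqrt\ell/2}$ and at least $e^{\sqrt\ell/2}$.

Call block $j$ *special* if three conditions hold:

- $\pi/4+\epsilon\le\angle(v_j^*,y_j)\le\pi/4+2\epsilon$;
- $v_j^*\in\mathscr C_{ji}$ with $i>H/2$;
- $v_j^*$ is the member of this $\mathscr C_{ji}$ closest in angle to $y_j$.

The cotangent of $\angle(v_j^*,y_j)$ is $(r+g)/\chi$, with $g$ standard normal and $\chi^2$ an independent $\chi^2_{d-1}$ variable. The event $|\chi-r|\le1$ has probability bounded below. On it, the first condition places $g$ in a subinterval of $[-2,2]$ of length at least $\chi\epsilon$. By (A.6), the first condition thus has probability at least a constant times $1/L$.

The second condition is independent of the first and has probability at least $1/2$. Given both, (A.7) shows that the third fails with probability at most
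$$2\ell^2e^{6d\epsilon}/H=2\ell^2n^{1/5}/H=o(1).$$

The blocks and $x$ are independent. Hence there is an absolute $c_1>0$ such that the following event $\mathscr E$ has probability at least $c_1$: (a)–(d) hold, some block $j^*$ is special, and $0\le T-\sqrt n\le1/2$. We work on $\mathscr E$ until the last step.

*Competition within a layer.* Least squares maximizes the score $2\langle y,u\rangle-\|u\|^2$. In layer $k$, the scalar coordinate contributes $P_k=2y_0\sqrt{\beta_k}-\beta_k$.

Let $j=j(k)$, and let $\pi/4+\omega_k$ be the smallest angle between $y_j$ and $\mathscr C_{j,i(k)}$. By (a)–(c),
$$\omega_k\le\ell/d,\qquad\omega_k=O(\sqrt\ell/r),\qquad|\omega_k|\le2\ell/d\ \text{ if }j=j^*.\tag{A.9}$$
Apart from $P_k$, the best scores of the three types are
$$\begin{aligned}
S_k^{\rm I}&=2\sqrt n\,\|y_j\|\cos(\pi/6+\omega_k)+A,\\
S_k^{\rm II}&=\sqrt{6n}\,\|y_j\|\cos(\pi/4+\omega_k)-3n/2+2\xi_kT-\xi_k^2,\\
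S_k^{\rm III}&=S_k^{\rm II}+4(T_k-\xi_k)(T-T_k).
\end{aligned}\tag{A.10}$$
Each is attained using the closest codeword. The term $A$ does not depend on $k$, and by (d)
$$A=2\rho\max_{v\in\mathscr D}\langle v,x\rangle-n-\rho^2=2\rho wT-3n/2+\Delta+o(\zeta),$$
because the error is $O(n\sqrt\ell/\Delta)=O(\zeta/\sqrt\ell)$.

Now use (a), (A.8) and the identity
$$2\cos(\pi/6+\omega)-\sqrt6\cos(\pi/4+\omega)=(\sqrt3-1)\sin\omega.$$
They give
$$S_k^{\rm I}-S_k^{\rm II}=\big(\sqrt6-\sqrt2+o(1)\big)\Delta\omega_k+(1+o(1))\,r(T_k-T)+o(\zeta).\tag{A.11}$$
Note that $\sqrt6-\sqrt2>1$.

*Model errors.* Put
$$m_k=\|\mu^*\|^2+\beta_k+3n/2-\Delta-2\Delta\cos(\pi/12).$$
The points of layer $k$ have the following model errors.

- Type I, built on the true codeword: exactly $m_k$.
- Type I, built on a false codeword: at least $m_k+\Delta/6$. Here (b) gives $\angle(e,v_j^*)\ge\pi/6-o(1)$, and $2\cos(\pi/12)-\sqrt3>1/6$.
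- Type II: at least $m_k+\Delta/6$, since $1+2\cos(\pi/12)-\sqrt6>1/6$.
- Type III: at least $m_k+(2T_k-\xi_k)^2\ge m_k+3n$.

Also, $m_k\le9n/2$ and $m_k-m_{k'}=n(T_k-T_{k'})\in[-n,n]$.

*The crystal ball.* There is a layer $k^*$ whose set of codewords contains $v_{j^*}^*$ and for which
$$0<T_{k^*}-T\le\eta/8.$$
Since $\omega_{k^*}\ge\epsilon$, (A.10) and (A.11) show that its best-scoring point has type I and is built on the true codeword. We check that this point also beats all earlier layers.

For $k\le k^*$ we have $T_k>T$. By (A.10) and (A.11), the best score in layer $k$ is therefore
$$P_k+A+\sqrt{3n}\,\|y_{j(k)}\|+O(\Delta|\omega_k|+\zeta).\tag{A.12}$$
By (a) and (A.6),
$$P_{k^*}-P_k\ge nh(k^*-k)/2,\qquad nh\asymp\sqrt n\,\ell/H.$$
Let $k<k^*$. If $j(k)=j^*$, then by (A.9) the terms of (A.12) other than $P_k$ differ from those at $k^*$ by $O(\zeta)$. This is $o(nh)$, since $H=o(r)$.

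If $j(k)\ne j^*$, those terms differ by $O(\sqrt{n\ell})$. In this case $k^*-k>H/2$, because the block is special. So $P_{k^*}-P_k$ is at least a constant times $\sqrt n\,\ell$.

Layer $k^*$ wins in both cases. Hence
$$\inf_s\mathrm{ME}(s)\le\mathrm{ME}(k^*)=m_{k^*}.$$

*The statistician.* Selecting $\mathbb R^N$ gives model error $\|Z\|^2\ge5n$, so that $\mathrm{PL}\ge n/2$. Any other selected fit is a best-scoring point of the layer $k$ that contains it. There are three cases.

1. Suppose $T_k\ge T+\eta/2$. Then $\mathrm{PL}\ge m_k-m_{k^*}\ge3n\eta/8\ge\Delta/100$.

2. Suppose $T_k\le T-\eta$. Then $S_k^{\rm III}-S_k^{\rm II}\ge3\sqrt n\,\eta$. By (A.9) and (A.11), $S_k^{\rm I}-S_k^{\rm II}\le C\zeta=o(\sqrt n\,\eta)$. So the fit has type III, and $\mathrm{PL}\ge2n$.

3. Suppose $T-\eta<T_k<T+\eta/2$. Then $m_k\ge m_{k^*}-9n\eta/8\ge m_{k^*}-\Delta/20$. So $\mathrm{PL}\ge\Delta/10$ unless the fit has type I and is built on the true codeword. If it has type I, then (A.11) and $r(T_k-T)<\zeta/2$ force $\omega_k>-\epsilon$. By (c), at least $\ell$ codewords in the block are then closer to $y_{j(k)}$ than the one used.

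When the selected fit lies in layer $k$, put $\hat\jmath=j(k)$, and let $\hat v$ be the member of $\mathscr C_{j(k),i(k)}$ closest to $y_{\hat\jmath}$. Let $\mathscr F$ be the event that $\hat v=v_{\hat\jmath}^*$ although at least $\ell$ codewords of that block are closer to $y_{\hat\jmath}$. We have shown that
$$\mathrm{PL}\ge\Delta/100\qquad\text{on }\mathscr E\setminus\mathscr F.$$

We now drop the restriction to $\mathscr E$. Condition on $y$, the codes and any randomization in the rule; these determine $\hat\jmath$ and $\hat v$. The posterior probability that $v_j^*=v$ is proportional to $\exp(r\langle v,y_j\rangle)$. A codeword with at least $\ell$ closer competitors therefore has posterior probability at most $1/\ell$. Thus $P(\mathscr F)\le1/\ell$. Since PL is nonnegative,
$$E(\mathrm{PL})\ge(c_1-1/\ell)\,\Delta/100\ge c_0\psi_N.$$

Apply this to the rule that, for each realization of the codes, minimizes the posterior expected model error over $s\le K+1$. It is the Bayes rule for PL. For some realization of the codes, its Bayes risk is at least $c_0\psi_N$. Fix that realization. Every rule then has maximum risk at least $c_0\psi_N$ over the support of the prior, which lies in $\{\|\mu^*\|^2\le N\}$. ∎
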